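\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cond}{Condition}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\FF}{\mathcal{F}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\osc}{osc}

\title{\Large\textbf{The Infinitesimal Jackknife for Ensembles of Neural Networks\\ of Any Size at Any Training Time}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Infinitesimal Jackknife (IJ) gives standard errors for parametric models and subsampled ensembles, but its usual formula breaks down for neural networks. We show that the IJ is valid for ensembles of networks trained by Langevin dynamics, that is, by noisy gradient flow with weight decay matched to a random initialization. Apart from a bounded loss and a bounded output, nothing is assumed about the architecture, the number of parameters, the data distribution or the training time. At inverse temperature $\beta$ and sample size $n$, the IJ standard error is correct to within $C\beta^3/n$ for an absolute constant $C$. Normal intervals and model comparison tests are valid whenever the standard error is of larger order than this. The condition cannot be weakened, and for $\beta\gg n^{1/3}$ coverage can tend to zero. The proof shows that the law of the trained weights depends analytically on the loss, uniformly in time and dimension. In particular, replacing one observation moves this law by $O(\beta^{3/2}/n)$ in total variation at all times, and this order is sharp.
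\end{abstract}

\section{Introduction}\label{sec:intro}

This paper is about standard errors for neural networks, and about tests that compare them with other models fitted to the same data. The Infinitesimal Jackknife estimates a variance from the derivatives of an estimator with respect to the weights of the observations [Jaeckel (1972), Efron (1982)]. It is a standard tool for bagged models and random forests [Efron (2014), Wager and Athey (2018)]. Ghosal, Zhou and Hooker (2022) used the same derivatives to estimate the covariance between two different models, and so to compare and combine them.

Neural networks were the class on which their programme failed. Treated as M-estimators, even small networks had ill-conditioned Hessians and undercovering intervals. The authors identified non-smooth activations, random initialization, local optima and early stopping as further obstacles. They left open how to obtain valid directional derivatives, and suggested that a different description of training might be needed.

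Existing theory avoids these obstacles in one of three ways. One can train each network on a vanishing fraction of the data and use U- or V-statistics [Mentch and Hooker (2016), Zhou, Mentch and Hooker (2021)]. One can work in a regime where the network behaves like kernel regression [Huang, Lam and Zhang (2023)]. Or one can assume that the weights are an exact draw from a posterior, where the derivatives are posterior covariances [Efron (2015), Giordano and Broderick (2023)].

We study networks trained by Langevin dynamics. Each member of the ensemble may see all of the data, may learn features, and may be stopped long before it reaches equilibrium. We prove that such an ensemble is as close to linear in the data as one whose members saw only about $\beta^3$ observations, where $\beta$ is the inverse temperature. This holds however large the network is and however long it is trained. It gives consistency of the IJ variance and covariance, asymptotic normality, and intervals that remain valid when the training time is chosen from the data. The exponent $3$ is exact.

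The main step is a stability bound, so the closest earlier work is on the stability of Langevin dynamics. For $G$-Lipschitz losses and training time $T$, Mou et al.\ (2018) obtain the order $G\sqrt{\beta T}/n$. Bounds that do not grow with $T$ have relied on log-Sobolev or contraction constants, which for non-convex losses are in general exponential in $\beta$ [Raginsky, Rakhlin and Telgarsky (2017), Li, Luo and Qiao (2020), Farghly and Rebeschini (2021)]. Harel et al.\ (2025), whose setting we adopt, bound the generalization gap by order $\sqrt{\beta/n}$ at all times and in all dimensions. Their argument compares the trained law with the initial law, and does not give stability under a change of one observation. To our knowledge, ours is the first such stability bound for general non-convex losses that is uniform in time and polynomial in $\beta$. It involves no Lipschitz constant, and it covers the higher derivatives that inference requires.

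We describe the training procedure in \S\ref{sec:frame} and give the main results in \S\ref{sec:ij}. Model comparisons are treated in \S\ref{sec:comp} and early stopping in \S\ref{sec:stop}. In \S\ref{sec:sharp} we show that the rates are sharp, and \S\ref{sec:dis} discusses limitations. Proofs are in the appendices.

\section{Training Framework}\label{sec:frame}

Let $Z_1,\dots,Z_n$ be i.i.d.\ with law $P$ and empirical distribution $P_n$. A model with weights $\theta\in\RR^p$ has prediction $\eta(\theta,x)$ and loss $\ell(\theta,z)$. Put $L_Q(\theta)=\int\ell(\theta,z)\,Q(dz)$. Training on a distribution $Q$ means running
\begin{equation}\label{eq:sde}
d\theta_t=-\{\nabla L_Q(\theta_t)+\beta^{-1}\Lambda\theta_t\}\,dt+\sqrt{2/\beta}\,dW_t,\qquad \theta_0\sim\mu_0,
\end{equation}
up to a time $T\in[0,\infty]$. Here $W$ is a Brownian motion, $\beta\ge1$, and the positive definite matrix $\Lambda$ sets the weight decay. The value $T=\infty$ means a draw from the stationary law. Write $\mu=N(0,\Lambda^{-1})$.

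\begin{cond}\label{cond:main}
The functions $\ell$ and $\eta$ are measurable, with $0\le\ell\le1$ and $|\eta|\le1$. The initial law satisfies $\mu_0\le e^{\kappa}\mu$ for some $\kappa\ge0$.
\end{cond}

This is our only standing assumption. The main case is $\mu_0=\mu$, where $\kappa=0$. In Appendix \ref{app:holo} we define \eqref{eq:sde} through its Dirichlet form. That definition needs no smoothness, and it gives the usual solution when $L_Q$ is locally Lipschitz, as it is for a ReLU network on a finite sample.

Subtracting a function of $z$ from the loss does not affect training, and a rescaling of the loss is absorbed by $\beta$ and $T$. Condition \ref{cond:main} therefore covers any network with a clipped or squashed output under absolute, Huber or logistic loss. It covers squared loss when the response is bounded.

We use the following terms throughout.
\begin{itemize}
\item \textbf{Resample size.} Each member is trained on the empirical distribution of $s$ independent draws from $Q$. Any $s$ is allowed, including the bootstrap $s=n$. The value $s=\infty$ means that every member is trained on $Q$ itself.
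\item \textbf{Ensemble prediction.} For a fixed query point $x$, let $F(Q)=\EE\,\eta(\theta_T,x)$, averaging over the resample, the initialization and the noise. The fitted ensemble is $\hat F=F(P_n)$, and $\sigma^2=\var(\hat F)$. Finite ensembles are treated in \S\ref{subsec:finite}.
\item \textbf{Coverage.} Our intervals are for $\EE\hat F$, which Ghosal et al.\ call Coverage of Expectation, or for the population-trained ensemble $F(P)$.
\item \textbf{Effective subsample size.} This is
\[
k=\beta^2(1+\beta+\kappa).
\]
\end{itemize}
Everything above, including $P$, $p$, $\ell$ and $T$, may change with $n$. The letter $C$ denotes an absolute constant whose value may change from line to line. We write $\Phi$ and $\varphi$ for the standard normal distribution function and density.

\section{Infinitesimal Jackknife}\label{sec:ij}

A \emph{direction} is a difference of two probability measures. Let $D^mF(Q)[\Delta_1,\dots,\Delta_m]$ be the mixed partial derivative of $F(Q+\sum_jt_j\Delta_j)$ at $t_1=\dots=t_m=0$. The IJ directional derivatives and variance estimate are
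\[
U_i=DF(P_n)[\delta_{Z_i}-P_n],\qquad \hat\sigma^2=\frac1{n^2}\sum_{i=1}^nU_i^2 .
\]

\subsection{Sensitivity to the Training Data}

\begin{thm}\label{thm:deriv}
Under Condition \ref{cond:main}, $F$ has derivatives of all orders. For every $T\in[0,\infty]$, every $s$, every probability measure $Q$ and all directions $\Delta_1,\dots,\Delta_m$,
\[
\big|D^mF(Q)[\Delta_1,\dots,\Delta_m]\big|\le 2e\,(8m)^m\,k^{m/2}.
\]
\end{thm}

\begin{cor}\label{cor:stab}
If two samples of size $n$ differ in one observation, the two laws of $\theta_T$ are within $22\sqrt k/n$ in total variation, for every $T$. Consequently
$|\EE\{L_P(\theta_T)-L_{P_n}(\theta_T)\}|\le22\sqrt k/n$ for a member trained from $P_n$.
\end{cor}

When $\kappa=0$ the expected generalization gap is thus $O(\beta^{3/2}/n)$, which improves on $\sqrt{\beta/n}$ for $\beta\ll\sqrt n$.

The intuition is as follows. A change of data adds a small function $V$ to the potential $\beta L_Q$. The drift changes through $\nabla V$, and an argument based on paths pays for this at every instant. But the backward equation can be written as
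\begin{equation}\label{eq:div}
e^{-V}\partial_tu=\operatorname{div}_\pi(e^{-V}\nabla u),
\end{equation}
where $\operatorname{div}_\pi$ is the divergence with respect to the unperturbed stationary law $\pi$. In this form $V$ is never differentiated, and it acts like a small local change of speed. A reversible diffusion is a poor clock: if it starts with density at most $e^q$ relative to $\pi$, its position reveals the elapsed time only to relative accuracy about $q^{-1/2}$. The effect of $V$ should therefore be of order $\sqrt q\,\|V\|_\infty$. Here $q\approx\beta$, and one observation gives $\|V\|_\infty\le\beta/n$.

\subsection{Consistency and Asymptotic Normality}

Call a model $\hat F$ with derivatives $U_i$ \emph{$\epsilon$-linear} if there are a constant $c$ and a function $\psi$, with $\EE\psi(Z_1)=0$ and $|\psi|\le n\epsilon$, such that
\begin{equation}\label{eq:lin}
\EE\Big(\hat F-c-\frac1n\sum_{i=1}^n\psi(Z_i)\Big)^2\le\epsilon^2,
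\qquad
\frac1{n^2}\sum_{i=1}^n\EE\{U_i-\psi(Z_i)\}^2\le\epsilon^2 .
\end{equation}

\begin{thm}\label{thm:main}
Suppose that Condition \ref{cond:main} holds and $k\le n$. Then, for every $T$ and $s$:
\begin{enumerate}
\item[(a)] $\hat F$ is $(Ck/n)$-linear, with $c=F(P)$ and $\psi(z)=DF(P)[\delta_z-P]$;
\item[(b)] $\{\EE(\hat\sigma-\sigma)^2\}^{1/2}\le Ck/n$;
\item[(c)] for both $c=\EE\hat F$ and $c=F(P)$,
\[
\sup_y\big|\Pr(\hat F-c\le y\hat\sigma)-\Phi(y)\big|\le C\Big(\frac{k}{n\sigma}\Big)^{2/3}.
\]
\end{enumerate}
\end{thm}

For a bounded U-statistic of order $k$, the remainder after the H\'ajek projection also has size at most of order $k/n$. This explains our name for $k$.

The IJ is ratio consistent, and its intervals have asymptotically exact coverage, whenever $\sigma\gg k/n$. By (b), this can be checked from $\hat\sigma$ itself. Take $\kappa=0$. If $\sigma$ has the parametric order $n^{-1/2}$, the requirement is $\beta=o(n^{1/6})$. If $\sigma$ has its largest possible order $\sqrt{k/n}$, the requirement is $\beta=o(n^{1/3})$.

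No condition on $\sigma$ is needed if $\hat\sigma$ is replaced by $\max(\hat\sigma,a_nk/n)$ for any $a_n\to\infty$. The limiting coverage is then at least nominal. This follows from (c) along subsequences where $n\sigma/k\to\infty$, and from (a) and Chebyshev's inequality along those where $n\sigma/k$ is bounded.

\subsection{IJ for Finite Ensembles}\label{subsec:finite}

The derivatives can be computed without a Hessian. Train $B$ members independently given the data, with outputs $\eta_1,\dots,\eta_B$. Define scores $N_{i,b}$ and a number $v$ in one of two ways.
\begin{itemize}
\item If $s<\infty$, let $N_{i,b}$ be the number of times that member $b$ drew $Z_i$, as in Efron (2014). Put $v=s$.
\item If $s=\infty$, $T<\infty$ and each $\ell(\cdot,z)$ is $G$-Lipschitz, put $v=\beta TG^2/(2n)$ and
\begin{equation}\label{eq:score}
N_{i,b}=-\frac1n\sqrt{\frac\beta2}\int_0^T\{\nabla\ell(\theta^b_t,Z_i)-\nabla L_{P_n}(\theta^b_t)\}\cdot dW^b_t .
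\end{equation}
\end{itemize}
A star denotes moments given the data, and $\cov_b$ is the sample covariance over members, with divisor $B$.

\begin{prop}\label{prop:finite}
In both cases $U_i=n\cov_*(N_{i,1},\eta_1)$. If $k\le n$, the average $B^{-1}\sum_b\eta_b$, with derivatives $n\cov_b(N_{i,b},\eta_b)$, satisfies Theorem \ref{thm:main} with $k/n$ replaced by
\[
k/n+\sqrt{(1+v)/B}.
\]
If the loss is $G$-Lipschitz, then Theorems \ref{thm:deriv} and \ref{thm:main} and the statement above also hold with $k$ replaced by $1+\beta TG^2$. In that form they hold for the Euler scheme of \eqref{eq:sde} with any step size.
\end{prop}

So the formula already used for random forests is valid for bagged networks, with a bound on the required number of members that does not involve $p$ or $T$. The last part of the proposition allows lower temperatures when training is short. It is the higher-order version of the bound of Mou et al.\ (2018).

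\section{Model Comparisons}\label{sec:comp}

Let $\hat F'$ be a second model fitted to the same data, with derivatives $U_i'$ and standard deviation $\sigma'$. It may be a network ensemble with a different architecture, loss, temperature or training time. It may also be any other model for which \eqref{eq:lin} is available.

\begin{thm}\label{thm:comp}
If $\hat F$ is $\epsilon$-linear and $\hat F'$ is $\epsilon'$-linear, then
\[
\EE\Big|\frac1{n^2}\sum_{i=1}^nU_iU_i'-\cov(\hat F,\hat F')\Big|\le C(\epsilon\sigma'+\epsilon'\sigma+\epsilon\epsilon').
\]
Suppose that the hypothesis holds at each of a fixed number $m$ of query points. Let $d\in\RR^m$ be the vector of differences $\hat F-\hat F'$, let $\Sigma$ be its covariance matrix, and let $\hat\Sigma=n^{-2}\sum_i(U_i-U_i')(U_i-U_i')^\top$. If $\lambda_{\min}(\Sigma)/(\epsilon+\epsilon')^2\to\infty$, then
\[
(d-\EE d)^\top\hat\Sigma^{-1}(d-\EE d)\xrightarrow{d}\chi^2_m .
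\]
\end{thm}

With Theorem \ref{thm:main}(a), this justifies the covariance estimate and the comparison test of Ghosal et al.\ for network ensembles. The condition is placed on the covariance of the difference, so it allows two models whose fluctuations largely cancel.

\section{Early Stopping}\label{sec:stop}

The training time of an ensemble is often chosen after looking at the data. The next result allows any such choice within a given range. It holds in finite samples and needs no condition on $\sigma$.

\begin{thm}\label{thm:stop}
Suppose that Condition \ref{cond:main} holds and $k\le n$. Let $0<T_0\le T_1<\infty$ and $0<\alpha\le1/2$, and put $u=\log[5\{1+n\log(T_1/T_0)\}/\alpha]$. With probability at least $1-\alpha$,
\[
|\hat F_T-F_T(P)|\le\sqrt{2u}\;\hat\sigma_T+Cu\,\frac kn\qquad\text{for all }T\in[T_0,T_1].
\]
\end{thm}

For fixed $\alpha$ we have $u=O(\log n)$ even when $T_1/T_0=e^n$.

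\section{Failure of the IJ at Low Temperature}\label{sec:sharp}

At equilibrium the initial law is irrelevant, and the proof of Theorem \ref{thm:deriv} works with $k=2\beta^2$. The extra factor of $\beta$ at finite times is not an artefact of the proof.

\begin{thm}\label{thm:sharp}
Let $\beta=\beta_n\to\infty$ and let $\xi\sim N(0,1)$. Each statement below holds for some sequence of models satisfying Condition \ref{cond:main}, with $p=1$, $\kappa=0$, $s=\infty$, a Lipschitz loss and $T<\infty$.
\begin{enumerate}
\item[(a)] If $\beta^3=o(n)$, then $\sigma\asymp\beta^3/n$ and $(\hat F-\EE\hat F)/\hat\sigma\xrightarrow{d}(1-\xi^2)/(2|\xi|)$.
\item[(b)] If $\liminf\beta^3/n>0$, then for some $\tau>0$,
\[
(\hat F-\EE\hat F,\ \hat\sigma)\xrightarrow{d}\big(2\Phi(\tau\xi)-1,\ 2\tau\varphi(\tau\xi)\big).
\]
\item[(c)] If $\beta^3/n\to\infty$, the coverage of $\EE\hat F$ by the IJ interval of any given level tends to zero.
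\item[(d)] If $\beta^{3/2}\le n$, there are two samples differing in one observation whose laws of $\theta_T$ are at total variation distance of order $\beta^{3/2}/n$.
\end{enumerate}
\end{thm}

In (a), the nominal 95\% interval has limiting coverage of about 81\%. Parts (a) and (b) show that the condition $\sigma\gg k/n$ cannot be weakened. Part (d) shows that the total variation bound in Corollary \ref{cor:stab} has the right order.

The example is a long slope covered with small ripples. The data control the height of the ripples, and hence the speed of descent. The slowing of a diffusion by a rough potential is a classical effect [Zwanzig (1988)].

\section{Discussions}\label{sec:dis}

A single trained network can be an irregular function of its data. We have shown that the law of a network trained by \eqref{eq:sde} is an analytic function of the data, with bounds that depend only on the temperature and the initialization. Singular Hessians, non-smooth activations, local optima and incomplete convergence are then no obstacle to the IJ.

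The results have three limitations. First, the intervals describe sampling variability and do not account for the bias of $F(P)$ relative to the true regression function. That bias can be substantial, since at equilibrium each member resembles a posterior draw based on about $\beta$ observations. Second, the bounds that are uniform in time use reversibility and are proved for the diffusion. A discretization inherits them only as far as it approximates the diffusion, and we make no claim about noiseless gradient descent or Adam. Third, Proposition \ref{prop:finite} asks for many more members than deep ensembles usually have.

Theorem \ref{thm:sharp} shows that lower temperatures require assumptions beyond Condition \ref{cond:main}. Its example is not a standard architecture. It would be valuable to know which properties of real loss surfaces allow $\beta$ to approach $n$ at all training times.

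\appendix

\section{Analytic dependence on the loss}\label{app:holo}

Let $H$ be a bounded measurable real function on $\RR^p$, and let $\pi$ be the probability measure proportional to $e^{-H}\mu$. Let $\mathcal W$ be the Sobolev space of functions $u$ with $u,\nabla u\in L^2(\mu)$. The form $\int\nabla u\cdot\nabla\bar v\,d\pi$ with domain $\mathcal W$ is a Dirichlet form on $L^2(\pi)$. Let $\TT^H_t$ be its semigroup, and put $\TT_\infty^Hf=\int f\,d\pi$.

For locally Lipschitz $H$, this is the transition semigroup of the diffusion with drift $-\nabla H-\Lambda\theta$ and noise $\sqrt2\,dW$ [Fukushima, Oshima and Takeda (2011)]. Equation \eqref{eq:sde} corresponds to $H=\beta L_Q$ and $t=T/\beta$.

Fix $q\ge2$, and put $r=q^{-1/2}$ and $\delta=2\arcsin r$. Then $2r\le\delta\le\pi/2$ and $\cos\delta=1-2/q$. For a complex function $V$ with $\|V\|_\infty<\delta/4$, put $w=e^{-V}$. The form
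\[
\mathfrak a_V(u,v)=\int w\,\nabla u\cdot\nabla\bar v\,d\pi,\qquad u,v\in\mathcal W,
\]
is closed and sectorial, with angle less than $\delta/4$. Let $A_V$ be its operator on $L^2(\pi)$, and let $S_V(\zeta)=e^{-\zeta A_V}$. Holomorphy in $V$ will mean holomorphy on every finite-dimensional subspace of $L^\infty$.

We treat the two factors $e^{-V}$ in \eqref{eq:div} in turn. The first lemma handles the factor on the right. It is a known computation [Liskevich and Perelmuter (1995), Cialdea and Maz'ya (2005)], which we include for completeness.

\begin{lem}\label{lem:contr}
For $|\arg\zeta|<3\delta/4$ and $\|V\|_\infty<\delta/4$, the operator $S_V(\zeta)$ is a contraction of $L^q(\pi)$. It is holomorphic in $(\zeta,V)$ as an operator on that space.
\end{lem}

\begin{proof}
For $u\in\mathcal W$, write $\bar u\nabla u/|u|=X+iY$ on $\{u\ne0\}$, with $X$ and $Y$ real. The function $J_N(u)=\min(|u|,N)^{q-2}u$ belongs to $\mathcal W$. On $\{0<|u|<N\}$,
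\[
\nabla u\cdot\nabla\overline{J_N(u)}=|u|^{q-2}\{(q-1)|X|^2+|Y|^2+i(q-2)X\cdot Y\}.
\]
Almost everywhere else the left side is real and non-negative. Since $(q-1)|X|^2+|Y|^2\ge2\sqrt{q-1}\,|X\cdot Y|$, its argument is at most
\[
\arctan\frac{q-2}{2\sqrt{q-1}}=\arcsin(1-2/q)=\frac\pi2-\delta
\]
in absolute value. Also $|\arg(\zeta w)|<\delta$. Hence $\operatorname{Re}\{\zeta\,\mathfrak a_V(u,J_N(u))\}\ge0$.

Let $f\in L^q(\pi)$, $u_t=S_V(t\zeta)f$ and $\Psi_N(y)=\int_0^y\min(z,N)^{q-2}z\,dz$. For $t>0$,
\[
\frac d{dt}\int\Psi_N(|u_t|)\,d\pi=-\operatorname{Re}\{\zeta\,\mathfrak a_V(u_t,J_N(u_t))\}\le0 .
\]
Integrating over $t\in(0,1]$ and letting $N\to\infty$ gives $\|u_1\|_q\le\|f\|_q$.

The forms $\mathfrak a_V$ have a common domain and depend holomorphically on $V$. Therefore $S_V(\zeta)$ is holomorphic on $L^2(\pi)$ [Kato (1995), VII.4 and IX.2]. In particular $\int g\,S_V(\zeta)f\,d\pi$ is holomorphic for bounded $f$ and $g$. The uniform bound extends this to $f\in L^q$ and $g\in L^{q'}$, where $q'=q/(q-1)$. Weak holomorphy implies holomorphy in norm.
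\end{proof}

The factor on the left of \eqref{eq:div} destroys this energy estimate when $V$ is complex. The next lemma restores that factor by a series, with only a constant loss in the radius.

\begin{lem}\label{lem:series}
For every $t\in[0,\infty]$, the map $V\mapsto\TT_t^{H+V}$ extends from real $V$ to a holomorphic map $\mathcal P_t(V)$ on the complex ball $\|V\|_\infty<r/8$. As operators on $L^q(\pi)$,
\[
\|\mathcal P_t(V)\|\le2,\qquad\text{and}\qquad\|t\,\partial_t\mathcal P_t(V)\|\le3\sqrt q\quad\text{for }0<t<\infty .
\]
\end{lem}

\begin{proof}
Put $b=w-1$, so that $\|b\|_\infty\le e^{r/8}-1\le r/7$. We regard $b$ and $w$ as multiplication operators. The case $t=0$ is trivial. For $t=\infty$, take $\mathcal P_\infty(V)f=\int wf\,d\pi/\int w\,d\pi$.

Let $0<t<\infty$ and write $S=S_V$. Put $K_0=S$ and, for $m\ge1$,
\[
K_m(\zeta)=\zeta^m\int S(\zeta y_0)\,b\,S(\zeta y_1)\cdots b\,S(\zeta y_m)\,dy_1\cdots dy_m ,
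\]
where the integral is over $y_j>0$ with $y_0+\dots+y_m=1$. By Lemma \ref{lem:contr}, $K_m$ is holomorphic in $(\zeta,V)$ for $|\arg\zeta|<3\delta/4$, and
\[
\|K_m(\zeta)\|\le(|\zeta|r/7)^m/m!.
\]
On the disc $|\zeta-t|\le rt$ we have $|\arg\zeta|\le\delta/2$ and $|\zeta|\le2t$. Cauchy's inequality gives
\begin{equation}\label{eq:cauchy}
\|K_m^{(j)}(t)\|\le\frac{j!}{(rt)^j}\,\frac{(2rt/7)^m}{m!}.
\end{equation}
Define
\[
\mathcal P_t(V)=\sum_{m=0}^\infty(-1)^mK_m^{(m)}(t)\,w .
\]
By \eqref{eq:cauchy} with $j=m$, the $m$th term has norm at most $(8/7)(2/7)^m$. The series converges uniformly, so it is holomorphic in $V$, and its norm is at most $8/5$. Taking $j=m+1$ gives
\[
\|t\,\partial_t\mathcal P_t(V)\|\le\frac8{7r}\sum_{m\ge0}(m+1)(2/7)^m\le\frac3r .
\]

It remains to identify the sum for real $V$. Let $\lambda>0$ and $R=(\lambda+A_V)^{-1}$, so that $\|\lambda R\|\le1$ on $L^2(\pi)$. On the positive axis $K_m$ is the convolution $S*(bS)*\dots*(bS)$, whose Laplace transform is $R(bR)^m$. By \eqref{eq:cauchy}, $K_m^{(j)}(0+)=0$ for $j<m$, so integration by parts produces no boundary terms. The Laplace transform of $\mathcal P_t(V)f$ is therefore
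\[
u=\sum_{m\ge0}R(-\lambda bR)^mwf=(\lambda w+A_V)^{-1}wf .
\]
This says that $u\in\mathcal W$ and
\begin{equation}\label{eq:res}
\lambda\int u\bar v\,w\,d\pi+\int\nabla u\cdot\nabla\bar v\,w\,d\pi=\int f\bar v\,w\,d\pi\qquad\text{for all }v\in\mathcal W .
\end{equation}
For real $V$ the measure $w\pi$ is proportional to $e^{-H-V}\mu$, so \eqref{eq:res} characterizes the resolvent of $\TT^{H+V}$. Both $\mathcal P_t(V)f$ and $\TT_t^{H+V}f$ are bounded and continuous in $t>0$. By uniqueness of Laplace transforms they are equal.
\end{proof}

\section{Directional derivatives for Langevin ensembles}\label{app:deriv}

Fix a measurable $f$ with $|f|\le1$, and put $\FF_t(H)=\int\TT_t^Hf\,d\mu_0$. Write $\osc H=\sup H-\inf H$.

\begin{lem}\label{lem:deriv}
If $q\ge\max(2,\kappa+\osc H)$ and $m\ge0$, then for all bounded real $V_1,\dots,V_m$,
\[
|D^m\FF_t(H)[V_1,\dots,V_m]|\le2e\,(8m\sqrt q)^m\prod_{j=1}^m\|V_j\|_\infty ,
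\]
with $0^0=1$. For $0<t<\infty$, the same bound multiplied by $3\sqrt q/2$ holds for $t\,\partial_tD^m\FF_t$.
\end{lem}

\begin{proof}
The density $h=d\mu_0/d\pi$ satisfies $h\le e^{\kappa+\osc H}\le e^q$. Thus $\int h^{q'}d\pi\le e^{q(q'-1)}=e^{q'}$, that is, $\|h\|_{q'}\le e$. By Lemma \ref{lem:series} and H\"older's inequality, the function
\[
(z_1,\dots,z_m)\mapsto\int h\;\mathcal P_t\Big(\sum_jz_jV_j\Big)f\,d\pi
\]
is holomorphic and bounded by $2e$ on the polydisc $|z_j|<r/(8m\|V_j\|_\infty)$. For real $z$ it equals $\FF_t(H+\sum_jz_jV_j)$. Cauchy's inequality gives the first claim. The second follows in the same way from the bound on $t\,\partial_t\mathcal P_t$.
\end{proof}

\paragraph{Measurability and centring.} Suppose that $H_j\to H$ boundedly and in $\mu$-measure. Let $u_j$ solve \eqref{eq:res} with $w=e^{H-H_j}$, and let $u$ solve it with $w=1$. Subtracting the equations and testing with $u_j-u$ gives $u_j\to u$ in $\mathcal W$, by dominated convergence. The Trotter--Kato theorem then gives $\FF_t(H_j)\to\FF_t(H)$; for $t=\infty$ this is immediate.

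By Lemma \ref{lem:deriv}, the derivatives are uniform limits of difference quotients, so they have the same continuity in all of their arguments. Since $z\mapsto\ell(\cdot,z)$ is measurable into $L^1(\mu)$, all the statistics that we use are measurable. Moreover, in each argument $V_j$ a derivative is integration against a function in $L^1(\mu)$. By Fubini's theorem, a derivative in the direction $\delta_Z-P$ has mean zero when $Z\sim P$ and the other arguments are fixed.

\begin{proof}[Proof of Theorem \ref{thm:deriv}]
Write $F_s$ to display the resample size. We have $F_\infty(Q)=\FF_{T/\beta}(\beta L_Q)$ with $f=\eta(\cdot,x)$. Also $\osc(\beta L_Q)\le\beta$, and $\|\beta L_\Delta\|_\infty\le\beta$ for every direction $\Delta$. Lemma \ref{lem:deriv} with $q=1+\beta+\kappa$ proves the case $s=\infty$.

For $s<\infty$, put $\phi(z_1,\dots,z_s)=F_\infty(s^{-1}\sum_j\delta_{z_j})$, so that $F_s(Q)=\int\phi\,dQ^{\otimes s}$. Derivatives of order $m>s$ vanish. For $m\le s$,
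\[
D^mF_s(Q)[\Delta_1,\dots,\Delta_m]=\frac{s!}{(s-m)!}\int\phi\;d\Delta_1\cdots d\Delta_m\,dQ^{\otimes(s-m)} .
\]
The integral is an average of $m$-fold mixed differences of $\phi$. Each of these is $s^{-m}$ times an average of values of $D^mF_\infty$, taken at probability measures in directions $\delta_{z_j}-\delta_{z_j'}$. So the bound for $F_\infty$ passes to $F_s$. The bound on the time derivative passes to $F_s$ in the same way.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:stab}]
The two empirical measures differ by $1/n$ times a direction. Theorem \ref{thm:deriv} applies with any measurable $|f|\le1$ as the output, so the two values of $\EE f(\theta_T)$ differ by at most $16e\sqrt k/n$. The total variation distance is at most half of this, and $8e<22$. For the second claim, exchange $Z_1$ with an independent copy and use $0\le\ell\le1$, as in Bousquet and Elisseeff (2002).
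\end{proof}

\section{Consistency of the IJ}\label{app:cons}

From now on $\|\cdot\|_\nu$ is the $L^\nu$ norm of a random variable. Given $\psi$, write
\[
\bar\psi=\frac1n\sum_i\psi(Z_i),\qquad\sigma_0^2=\frac{\EE\psi(Z_1)^2}{n},\qquad\tilde\sigma^2=\frac1{n^2}\sum_i\psi(Z_i)^2 .
\]

\begin{lem}\label{lem:mart}
Suppose that the bounds of Theorem \ref{thm:deriv} hold for $m\le3$, with $1\le k\le n$. Let $\psi(z)=DF(P)[\delta_z-P]$. Then $|\psi|\le C\sqrt k$, and for all $\nu\ge2$,
\[
\|\hat F-F(P)-\bar\psi\|_\nu\le C\nu\,k/n,\qquad\|U_i-\psi(Z_i)\|_\nu\le C\sqrt\nu\,k/\sqrt n .
\]
\end{lem}

\begin{proof}
We use the inequality $\|\sum_jd_j\|_\nu^2\le(\nu-1)\sum_j\|d_j\|_\nu^2$ for martingale differences [Rio (2009)].

Let $\Delta_j=\delta_{Z_j}-P$ and $Q_j=P+n^{-1}\sum_{i\le j}\Delta_i$. These are probability measures, with $Q_0=P$ and $Q_n=P_n$. Fix $z$ and put $\Gamma(Q)=DF(Q)[\delta_z-P]$. By Taylor's theorem,
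\[
\Gamma(Q_j)-\Gamma(Q_{j-1})=n^{-1}D\Gamma(Q_{j-1})[\Delta_j]+O(k^{3/2}/n^2).
\]
The first term is a martingale difference bounded by $Ck/n$. Summing and using $k\le n$, we obtain, for every $j$ and $z$,
\begin{equation}\label{eq:gamma}
\big\|\{DF(Q_j)-DF(P)\}[\delta_z-P]\big\|_\nu\le C\sqrt\nu\,k/\sqrt n+Ck^{3/2}/n\le C\sqrt\nu\,k/\sqrt n .
\end{equation}
The same expansion applied to $F$ gives
\[
\hat F-F(P)-\bar\psi=\frac1n\sum_{j=1}^n\{DF(Q_{j-1})-DF(P)\}[\Delta_j]+O(k/n).
\]
The summands are martingale differences. They obey the bound \eqref{eq:gamma}, because $Z_j$ is independent of $Q_{j-1}$. This proves the first inequality.

Next let $\tilde U_i=DF(P_n)[\Delta_i]$. Replacing $Q_n$ by $Q_{n-1}$ changes $\tilde U_n$ by at most $Ck/n$. So \eqref{eq:gamma} gives $\|\tilde U_n-\psi(Z_n)\|_\nu\le C\sqrt\nu\,k/\sqrt n$, and by symmetry the same holds for every $i$. Finally $U_i=\tilde U_i-n^{-1}\sum_j\tilde U_j$, and $\|\bar\psi\|_\nu\le C\sqrt{\nu k/n}$. The second inequality follows.
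\end{proof}

\begin{lem}\label{lem:lin}
An $\epsilon$-linear model satisfies $\|\hat\sigma-\sigma\|_2\le3\epsilon$ and
\[
\sup_y|\Pr(\hat F-c\le y\hat\sigma)-\Phi(y)|\le C(\epsilon/\sigma)^{2/3}.
\]
The constant $c$ may be replaced by $\EE\hat F$.
\end{lem}

\begin{proof}
Replacing $c$ by $\EE\hat F$ can only decrease the first expression in \eqref{eq:lin}. The triangle inequality gives $|\sigma-\sigma_0|\le\epsilon$ and $\|\hat\sigma-\tilde\sigma\|_2\le\epsilon$. Since $|\psi|\le n\epsilon$,
\[
\var(\tilde\sigma^2)\le n^{-3}\EE\psi(Z_1)^4\le\epsilon^2\sigma_0^2 .
\]
Together with $\sigma_0|\tilde\sigma-\sigma_0|\le|\tilde\sigma^2-\sigma_0^2|$, this gives $\|\tilde\sigma-\sigma_0\|_2\le\epsilon$. The first claim follows.

For the second, we may assume that $\sigma\ge4\epsilon$, and put $\rho=(\epsilon/\sigma_0)^{2/3}<1/2$. By Chebyshev's inequality, outside an event of probability $5\rho$,
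\[
|\hat F-c-\bar\psi|\le\rho\sigma_0\qquad\text{and}\qquad|\hat\sigma-\sigma_0|\le\rho\sigma_0 .
\]
By the Berry--Esseen theorem, the distribution function of $\bar\psi/\sigma_0$ is within $C\epsilon/\sigma_0$ of $\Phi$. It remains to note that $\sup_y|\Phi(y\pm\rho(1+|y|))-\Phi(y)|\le C\rho$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Part (a) is Lemma \ref{lem:mart} with $\nu=2$. Parts (b) and (c) follow from Lemma \ref{lem:lin}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:finite}]
For $s<\infty$, the score of the multinomial resample in the direction $\delta_{Z_i}-P_n$ is $nN_{i,1}-s$. This gives the formula for $U_i$. Also $\sum_i\var_*(N_{i,1})\le s$.

For $s=\infty$ and a $G$-Lipschitz loss, let $M_j=-\sqrt{\beta/2}\int_0^T\nabla L_{\Delta_j}(\theta_t)\cdot dW_t$ and $M=\sum_jz_jM_j$. Write $\langle M\rangle$ for the quadratic variation at time $T$. Girsanov's theorem gives
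\[
F\Big(Q+\sum_jz_j\Delta_j\Big)=\EE\big[\eta(\theta_T,x)\exp(M-\langle M\rangle/2)\big].
\]
The right side is entire in $z$. The modulus of the exponential is the stochastic exponential of $\operatorname{Re}M$ times $\exp(\langle\operatorname{Im}M\rangle/2)$. Hence the right side is bounded by $\exp\{\beta TG^2(\sum_j|z_j|)^2\}$, and Cauchy's inequality gives
\[
|D^mF|\le e\,m^m(\beta TG^2)^{m/2}.
\]
This passes to finite $s$ as in the proof of Theorem \ref{thm:deriv}. The argument is unchanged for the Euler scheme, with integrands held constant between steps. So $k$ may be replaced by $1+\beta TG^2$. Differentiating once gives the formula for $U_i$ with the scores \eqref{eq:score}, and It\^o's isometry gives $\sum_i\var_*(N_{i,1})\le\beta TG^2/(2n)$.

In either case, centre the scores at their conditional means. Then
\[
\cov_b(N_{i,b},\eta_b)=\frac1B\sum_bN_{i,b}\eta_b-\Big(\frac1B\sum_bN_{i,b}\Big)\Big(\frac1B\sum_b\eta_b\Big).
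\]
Since $|\eta_b|\le1$, its conditional mean squared error as an estimate of $U_i/n$ is at most $4\var_*(N_{i,1})/B$. These errors sum to at most $4v/B$. The average output has conditional variance at most $1/B$. Thus the finite ensemble is $C\{k/n+\sqrt{(1+v)/B}\}$-linear, and Lemma \ref{lem:lin} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:comp}]
Put $e_0=\epsilon\sigma_0'+\epsilon'\sigma_0+\epsilon\epsilon'$ and $J=n^{-2}\sum_i\psi(Z_i)\psi'(Z_i)$. By \eqref{eq:lin} and the Cauchy--Schwarz inequality,
\[
\EE\Big|\frac1{n^2}\sum_iU_iU_i'-J\Big|\le e_0,\qquad|\cov(\hat F,\hat F')-\EE J|\le e_0 .
\]
Also $\var(J)\le(\epsilon\sigma_0')^2$, because $|\psi|\le n\epsilon$. Since $\sigma_0\le\sigma+\epsilon$ and $\sigma_0'\le\sigma'+\epsilon'$, the first claim follows.

For a fixed unit vector $\lambda$, the model $\lambda^\top\Sigma^{-1/2}d$ has variance one. It is $o(1)$-linear by the triangle inequality. By Lemma \ref{lem:lin} it is asymptotically standard normal after centring, and $\lambda^\top\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}\lambda\to1$ in probability. The Cram\'er--Wold device, polarization and Slutsky's theorem complete the proof.
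\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stop}]
First fix $T$, and note that $u\ge2$. Lemma \ref{lem:mart} with $\nu=u$, together with Minkowski's and Markov's inequalities, shows that each of
\[
|\hat F-F(P)-\bar\psi|\le Cuk/n,\qquad|\hat\sigma-\tilde\sigma|\le C\sqrt u\,k/n
\]
fails with probability at most $e^{-u}$. By Bernstein's inequality, $|\bar\psi|\le\sqrt{2u}\,\sigma_0+Cu\sqrt k/n$ fails with probability at most $2e^{-u}$.

Independent variables $Y_i\ge0$ satisfy $\Pr\{\sum_i(\EE Y_i-Y_i)>y\}\le\exp\{-y^2/(2\sum_i\EE Y_i^2)\}$ [Maurer (2003)]. Take $Y_i=\psi(Z_i)^2$. Except with probability $e^{-u}$, this gives $\tilde\sigma^2\ge\sigma_0^2-C\sigma_0\sqrt{uk}/n$, and so $\sigma_0\le\tilde\sigma+C\sqrt{uk}/n$. Combining these bounds proves the inequality at one $T$, with probability at least $1-5e^{-u}$.

Now take a union bound over the points $T_0e^{j/n}$ in $[T_0,T_1]$. There are at most $1+n\log(T_1/T_0)$ of them. Let $q=1+\beta+\kappa\le k$. By the second part of Lemma \ref{lem:deriv}, $\hat F_T$ and $F_T(P)$ are $C\sqrt q$-Lipschitz in $\log T$, and $\hat\sigma_T$ is $C\sqrt{qk/n}$-Lipschitz in $\log T$. Passing from the grid to all $T$ therefore costs at most $C\sqrt{uq}/n\le Cuk/n$.
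\end{proof}

\section{Counterexamples at low temperature}\label{app:sharp}

\paragraph{The potential.} Let $\beta\ge16$, $p=1$, $\mu_0=\mu=N(0,1)$ and $a=\sqrt\beta/8$. Let $g$ be the continuous function that equals $-\theta^2/2-a\theta$ on $[-2a,2a]$ and is constant on either side. Then $|g|\le4a^2=\beta/16$. For a frequency $\omega$ to be chosen and for $|y|\le\beta^{3/2}/4$, put
\[
H_y(\theta)=g(\theta)+(1-y/\sqrt\beta)\cos(\omega\theta),
\]
so that $|H_y|\le3\beta/8$.

Let $I_0(A)=(2\pi)^{-1}\int_0^{2\pi}e^{A\cos\theta}d\theta$ and $t=I_0(1)^2$. Take the output $\eta(\theta,x)=\eta_0(\theta-a)$, where $\eta_0$ is one of $\cos$, $\sin$ and $2\Phi-1$. Define $f_\beta(y)=\FF_t(H_y)$.

\begin{lem}\label{lem:limit}
The frequency $\omega=\omega_\beta$ can be chosen so that, for all three outputs, as $\beta\to\infty$,
\[
f_\beta(y)\to\EE\,\eta_0(c_0y+\sqrt3\,\xi),\qquad c_0=\frac{I_0'(1)}{4I_0(1)}>0 .
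\]
The convergence is locally uniform, together with the first two derivatives. The third derivatives are uniformly bounded.
\end{lem}

\begin{proof}
Apply Lemma \ref{lem:deriv} with $q=\beta$ and $\|\partial_yH_y\|_\infty=\beta^{-1/2}$. It bounds the first three derivatives of $f_\beta$ uniformly in $\beta$, $\omega$ and $y$. It therefore suffices to prove pointwise convergence.

Fix $\beta$ and $y$. Put $A=1-y/\sqrt\beta$ and $g_0=g+\theta^2/2$. The diffusion has scale density $e^{g_0+A\cos\omega\theta}$ and speed density $e^{-g_0-A\cos\omega\theta}$. As $\omega\to\infty$, their indefinite integrals converge locally uniformly to those of $I_0(A)e^{g_0}$ and $I_0(A)e^{-g_0}$. Such convergence of scale and speed implies weak convergence of one-dimensional diffusions [Freidlin and Wentzell (1994)]. The limit is the diffusion $X$ with generator $\partial^2-g_0'\partial$, slowed down by the factor $I_0(A)^2$. Hence
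\[
f_\beta(y)\to\EE\,\eta_0(X_{t_y}-a),\qquad t_y=\frac{I_0(1)^2}{I_0(1-y/\sqrt\beta)^2},\qquad X_0\sim N(0,1).
\]
By equicontinuity the convergence is uniform on $|y|\le\beta^{3/2}/4$. Choose $\omega_\beta$ so that the error is at most $1/\beta$.

Now fix $y$ and let $\beta\to\infty$. Then $t_y\to1$ and $a(t_y-1)\to c_0y$. Until it leaves $[-2a,2a]$, the process $X$ is a Brownian motion with drift $a$ and variance $2$ per unit time. It leaves before time $3/2$ with probability tending to zero. Therefore $X_{t_y}-a\xrightarrow{d}N(c_0y,3)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Let $Z=\pm1$ with equal probabilities, let $0<\gamma\le1/4$, and set
\[
\ell(\theta,z)=\tfrac12+\beta^{-1}H_{\gamma\beta^{3/2}z}(\theta),\qquad T=\beta I_0(1)^2 .
\]
Condition \ref{cond:main} holds. Put $\xi_n=\sqrt n\,\bar Z$ and $\tau_n=\gamma\beta^{3/2}/\sqrt n$. Since $H_y$ is affine in $y$,
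\begin{equation}\label{eq:example}
\hat F=f_\beta(\tau_n\xi_n),\qquad\hat\sigma=\tau_n\,|f_\beta'(\tau_n\xi_n)|\,(1-\bar Z^2)^{1/2}.
\end{equation}

(a) Take $\gamma=1/4$, so that $\tau_n\to0$. The limits in Lemma \ref{lem:limit} for the cosine and the sine are $e^{-3/2}\cos(c_0y)$ and $e^{-3/2}\sin(c_0y)$. Since $f_\beta$ is linear in $\eta_0$, there are phases $\vartheta_\beta\to0$ for which the output $\eta_0=\cos(\cdot+\vartheta_\beta)$ gives $f_\beta'(0)=0$ and $f_\beta''(0)\to-c_0^2e^{-3/2}$. By \eqref{eq:example},
\[
\hat F-f_\beta(0)=\tfrac12f_\beta''(0)\tau_n^2\xi_n^2+O(\tau_n^3|\xi_n|^3),\qquad
\hat\sigma=|f_\beta''(0)|\,\tau_n^2\,\{|\xi_n|+o_p(1)\}.
\]
The variables $\xi_n$ converge to $\xi$ in distribution with all moments. Hence $\sigma\asymp\tau_n^2\asymp\beta^3/n$, and the stated limit follows.

(b) Take $\eta_0=2\Phi-1$. The limit in Lemma \ref{lem:limit} is then $2\Phi(c_0y/2)-1$. Choose $\gamma$ so that $\tau_n=2\tau/c_0$. For small enough $\tau>0$, this gives $\gamma\le1/4$ for all large $n$. The joint limit follows from \eqref{eq:example}, since $\hat F$ is bounded and its limit has mean zero.

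(c) If $\beta^3/n\to\infty$, every $\tau$ is available in (b). The interval with critical value $z$ has limiting coverage
\[
\Pr\{|2\Phi(\tau\xi)-1|\le2z\tau\varphi(\tau\xi)\},
\]
which tends to zero as $\tau\to\infty$. Let $\tau$ increase slowly enough with $n$.

(d) Take $\gamma=1/4$ and $\eta_0=2\Phi-1$. Choose two samples that differ in one observation and have $|\bar Z|\le2/n$. The corresponding arguments of $f_\beta$ lie in $[-1/2,1/2]$ and differ by $\beta^{3/2}/(2n)$. For large $\beta$, the derivative $f_\beta'$ is bounded below on that interval by a positive constant. So the two means of $\eta(\theta_T,x)$ differ by at least a constant times $\beta^{3/2}/n$. Since $|\eta|\le1$, the total variation distance is at least half of this difference. Corollary \ref{cor:stab} gives the matching upper bound.
\end{proof}

\end{document}
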